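\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem*{question}{Question}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\allowdisplaybreaks

\title[Total Bell advantage]{The Total Bell Advantage of a $d$-Level System\\ is $\sqrt d$ up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A player with a $d$-dimensional quantum system shares a state with $n$ partners of unrestricted dimension, and is then asked to play a nonlocal game with one of them. We prove that the amounts by which the $n$ winning probabilities exceed the classical values add up to at most $10(\sqrt d-1)$, for all $n$ and all games. Explicit games reach a sum of order $\sqrt d/\log d$. We also determine the largest average advantage for every $d$ and $n$ up to a logarithmic factor, and we apply the bounds to Bell tests through heralded erasure channels and to sequential observers with independent questions.
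\end{abstract}

\maketitle

\section{Introduction}

Monogamy of entanglement is often expressed as a budget. The squared concurrences between one qubit and any number of other qubits sum to at most one \cite{CKW}, and the squashed entanglements between a $d$-level system and its partners sum to at most $\log d$ \cite{KW}. The familiar relations for Bell violations are less universal. They concern a particular inequality such as CHSH \cite{TV}, or they need at least as many partners as each partner has questions \cite{TDS,PB}.

In their work on heralded channels, Gao, Junge and LaRacuente \cite{GJL} considered a scenario in which the only restriction is the size of one system. Alice holds a system of dimension $d$ and prepares a joint state with $n$ partners. A referee then picks one partner at random, and Alice plays a two-player game with him. The games and the partners' dimensions are arbitrary. Using squashed entanglement, they bounded the average advantage over classical play by $O(d(\log d)^{1/4}n^{-1/4})$.

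Other techniques give more. The entropy arguments of Brand\~ao, Christandl and Yard \cite{BCY} and of Brand\~ao and Harrow \cite{BH} bound the sum of the \emph{squared} advantages by $O(\log d)$, and hence the average by $O(\sqrt{(\log d)/n})$. This is the best earlier bound that we know for the scenario. Trace norm de Finetti theorems \cite{CKMR,NOP} decay as $1/n$, but they grow with the dimension of the partners. Jeronimo, Wu and Xu \cite{JWX} recently proved the optimal rate $\sqrt d/n$ for bosonic states in which \emph{every} party has dimension $d$. When only Alice's dimension is bounded, their estimate is $O(d/\sqrt n)$.

All of these bounds allow the \emph{sum} of the advantages to grow without limit as partners are added. The obvious strategy, which gives one EPR pair to each of $\log_2 d$ partners, only reaches a sum of order $\log d$. This leads us to ask:

\begin{question}
Does a $d$-level system have a finite budget of Bell advantage to distribute among arbitrarily many partners? If so, how large is it?
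\end{question}

We show that the budget is finite, and that it is exponentially larger than what the obvious strategy achieves.

\subsection{Main contributions}
Let $G_1,\dots,G_n$ be two-player games with classical values $\val(G_i)$. Given a state on $AB_1\cdots B_n$ and measurements, let $\omega_i$ be the probability that $A$ and $B_i$ win $G_i$. Alice's measurements may depend on $i$. We call $\omega_i-\val(G_i)$ the \emph{advantage}, and define
\[
\Delta(d,n)=\sup\frac1n\sum_{i=1}^n\big(\omega_i-\val(G_i)\big),\qquad T(d)=\sup_n\, n\,\Delta(d,n).
\]
The first supremum is over all games, states and measurements with $|A|\le d$. In the notation of \cite{GJL}, $\Delta(d,n)$ is the supremum of $Aval_d^*-Aval$. Logarithms are natural, and $c,C$ denote positive universal constants.

\begin{theorem}\label{thm:total}
For every $d\ge2$,
\[
c\,\frac{\sqrt d}{\log d}\le T(d)\le 10(\sqrt d-1).
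\]
For a strategy in which Alice's reduced state is $\rho_A$, the advantages sum to at most $10(\tr\sqrt{\rho_A}-1)$.
\end{theorem}

In particular, for fixed $d\ge 2$ the largest average advantage has order $1/n$. When $d$ and $n$ both vary, there are three regimes.

\begin{theorem}\label{thm:profile}
Let $d\ge2$, $n\ge1$ and $R(d,n)=\min\{1,\sqrt{(\log d)/n},\sqrt d/n\}$. Then
\[
\frac{c\,R(d,n)}{\log(2\min\{d,n\})}\le\Delta(d,n)\le10\,R(d,n).
\]
\end{theorem}

The same methods describe Bell tests under heralded loss. As in \cite{GJL}, let $Z_\lambda(\Phi)$ apply the channel $\Phi$ with probability $\lambda$, output a fixed state otherwise, and tell the receiver which occurred. Suppose that Alice keeps a system of dimension at most $d$ and Bob receives the rest of the state through $Z_\lambda(\Phi)^{\otimes N}$. Let $\beta_d(\lambda)$ be the supremum of their advantage over all $N$, $\Phi$, states, measurements and games.

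\begin{theorem}\label{thm:loss}
For $d\ge2$ and $0<\lambda\le1$,
\[
\beta_d(\lambda)\le\min\big\{\sqrt{\lambda\log d},\ 20\lambda\sqrt d\big\}.
\]
If in addition $\log(d/\lambda)\le\sqrt d/800$, then
\[
\beta_d(\lambda)\ge c\,\min\Big\{\sqrt\lambda,\ \frac{\lambda\sqrt d}{\log(d/\lambda)}\Big\}.
\]
\end{theorem}

One use of the channel gives an advantage of at most $\lambda$. Theorem \ref{thm:loss} shows that coding over many uses reaches order $\sqrt\lambda$ with $d=O(\lambda^{-1}\log^2(2/\lambda))$, and that this order requires $d=\Omega(1/\lambda)$. It was already known that some violation survives one-sided loss in dimension about $1/\lambda$ \cite{VPB}. Our result concerns its size.

For the upper bounds we condition on the partners one at a time, as in \cite{BH}. That argument replaces a weakly correlated state by the product of its marginals, at a cost of the square root of the entropy that Alice loses. We give the classical players a better strategy, which absorbs the square-root term. The remaining error is linear in the decrease of $\tr\sqrt\rho$. For the lower bounds we adapt the independent bases game of Junge and Palazuelos \cite{JP}, in the Hadamard form due to Regev \cite{Regev}, and we spread Bob's half of their state over all partners.

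Section \ref{sec:prelim} fixes notation. Section \ref{sec:gauss} proves the inequality for one measurement, and Section \ref{sec:iter} iterates it. Section \ref{sec:games} constructs the games and completes the proofs of Theorems \ref{thm:total} and \ref{thm:profile}. Theorem \ref{thm:loss} is proved in Section \ref{sec:erasure}. Section \ref{sec:other} treats hidden state models and sequential observers, and Section \ref{sec:end} describes what remains open.

\section{Preliminary}\label{sec:prelim}

\subsection{Games and steering}
A game $G$ has finite question and answer sets, a distribution $\pi(x,y)$ on questions, and a predicate $v(x,y,a,b)\in\{0,1\}$. Its classical value $\val(G)$ is the largest winning probability of deterministic strategies. Randomness does not increase it.

A \emph{steering test} on a finite-dimensional system $A$ consists of a distribution $\pi$ on finitely many questions $y$, and operators $0\le V_{y,b}\le1$ on $A$ indexed by questions and by finitely many answers $b$. Its \emph{unsteerable value} is
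\begin{equation}\label{eq:nu}
\nu=\max_{\|\phi\|=1}\sum_y\pi(y)\max_b\bra\phi V_{y,b}\ket\phi .
\end{equation}
By convexity, mixed states give the same maximum. A game and POVMs $\{E_x^a\}_a$ for Alice define the steering test
\[
V_{y,b}=\sum_{x,a}\pi(x|y)\,v(x,y,a,b)\,E_x^a .
\]
A classical Alice can sample $a$ with probability $\bra\phi E_x^a\ket\phi$. Hence this test satisfies
\begin{equation}\label{eq:nuval}
\nu\le\val(G).
\end{equation}

\subsection{Chains of partners}
Fix steering tests $(\pi_i,V^i)$, $1\le i\le n$, with unsteerable values $\nu_i$. A \emph{chain} is a family of positive semidefinite operators $\sigma(b_1\cdots b_i|y_1\cdots y_i)$ on $A$, for $0\le i\le n$. We require that the operator with $i=0$ is a state $\rho_A$, and that for every $y_i$,
\begin{equation}\label{eq:chain}
\sum_{b_i}\sigma(b_1\cdots b_i|y_1\cdots y_i)=\sigma(b_1\cdots b_{i-1}|y_1\cdots y_{i-1}).
\end{equation}
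We give the history $h_i=(y_1,b_1,\dots,y_i,b_i)$ the probability $\pi_1(y_1)\cdots\pi_i(y_i)\tr\sigma$, where $\sigma$ is the corresponding operator. We write $\rho_i=\sigma/\tr\sigma$ for Alice's conditional state. By \eqref{eq:chain},
\begin{enumerate}
\item[i)] $y_i$ has law $\pi_i$ and is independent of $h_{i-1}$;
\item[ii)] $\E[\rho_i\mid h_{i-1},y_i]=\rho_{i-1}$.
\end{enumerate}
The score of partner $i$ is $\omega_i=\E\tr(V^i_{y_i,b_i}\rho_i)$.

A state $\rho$ on $AB_1\cdots B_n$ and POVMs $\{F_{i,y}^b\}_b$ on each $B_i$ give the chain
\[
\sigma(b_1\cdots b_i|y_1\cdots y_i)=\tr_{B_1\cdots B_n}\big[(1\otimes F_{1,y_1}^{b_1}\otimes\cdots\otimes F_{i,y_i}^{b_i}\otimes1)\rho\big].
\]
If the tests come from games, summing over $b_1,\dots,b_{i-1}$ shows that $\omega_i$ is the winning probability in $G_i$. A state $\rho^{AB}$ is \emph{$n$-extendible} if some state on $AB_1\cdots B_n$ has all its $AB_i$ marginals equal to $\rho^{AB}$.

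\subsection{Standard inequalities}
We write $S$ for the von Neumann entropy and $D$ for the relative entropy. Norms of operators are Schatten norms, and norms of functions on the cube $\{\pm1\}^M$ refer to the uniform probability measure. For such a function, $f=\sum_{J\subseteq[M]}\hat f(J)\chi_J$ is its Fourier expansion, where $\chi_J(g)=\prod_{l\in J}g_l$. We use three known facts.
\begin{enumerate}
\item[i)] Pinsker's inequality: $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$.
\item[ii)] Khintchine's inequality \cite{Szarek}: if $z=M^{-1/2}\sum_lg_l$ for uniform $g\in\{\pm1\}^M$, then $\E|z|\ge1/\sqrt2$. Also $\E z^2=1$ and $\E z^4\le3$.
\item[iii)] Hypercontractivity \cite[Chapters 9 and 10]{OD}: for real $f$ and $0\le\epsilon\le1$,
\begin{equation}\label{eq:hyper}
\sum_J\epsilon^{|J|}\hat f(J)^2\le\|f\|_{1+\epsilon}^2 .
\end{equation}
\end{enumerate}

\section{Gaussian Averaging}\label{sec:gauss}

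For a state $\rho$, let $\xi=\rho^{1/2}\zeta$, where $\zeta$ is a standard complex Gaussian vector. Then $\E\ketbra\xi=\rho$. This is the Scrooge ensemble of Jozsa, Robb and Wootters \cite{JRW}, written with unnormalized vectors. We use it as a hidden variable, in the spirit of Werner's model \cite{Werner}. The first lemma bounds its fluctuations from below.

\begin{lemma}\label{lem:fluct}
For every Hermitian $U$,
\[
\E|\bra\xi U\ket\xi|\ge\tfrac12\|\rho^{1/2}U\rho^{1/2}\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\tau_l$ be the eigenvalues of $\rho^{1/2}U\rho^{1/2}$. Then $X=\bra\xi U\ket\xi$ has the law of $\sum_l\tau_le_l$, where the $e_l$ are independent exponential variables of mean one. Let $X'=\sum_l\tau_le_l'$ be an independent copy. If $\gamma_l$ is an independent real standard Gaussian, then $e_l-e_l'$ and $\sqrt{2e_l}\,\gamma_l$ both have characteristic function $1/(1+t^2)$. Therefore
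\[
2\,\E|X|\ge\E|X-X'|=\frac2{\sqrt\pi}\,\E\Big(\sum_l\tau_l^2e_l\Big)^{1/2}\ge\Big(\sum_l\tau_l^2\Big)^{1/2}.
\]
The last step uses convexity of the Euclidean norm and $\E\sqrt{e_l}=\sqrt\pi/2$.
\end{proof}

We now compare a given decomposition of $\rho$ with the Gaussian one. The error is measured by $\tr\sqrt\rho$, a function that also serves as a regularizer in matrix online learning \cite{ALO}.

\begin{theorem}\label{thm:onestep}
Let $\rho=\sum_bp_b\rho_b$ be a finite convex combination of states, and let $0\le V_b\le1$. Then
\[
\sum_bp_b\tr(V_b\rho_b)\le\E\max_b\bra\xi V_b\ket\xi+10\,\delta,
\]
where $\delta=\tr\sqrt\rho-\sum_bp_b\tr\sqrt{\rho_b}\ge0$.
\end{theorem}

\begin{proof}
Discard the terms with $p_b=0$ and compress every $V_b$ to the support of $\rho$. We may then assume that $\rho$ is invertible. Put
\[
\bar V=\sum_bp_bV_b,\qquad U_b=V_b-\bar V,\qquad\mu_b=\|\rho^{1/2}U_b\rho^{1/2}\|_2 .
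\]
Then $\|U_b\|_\infty\le1$ and $\sum_bp_bU_b=0$. Real numbers $u_b$ with $\sum_bp_bu_b=0$ satisfy $\max_bu_b\ge\sum_bp_b(u_b)_+=\frac12\sum_bp_b|u_b|$. Applying this to $u_b=\bra\xi U_b\ket\xi$ and using Lemma \ref{lem:fluct}, we obtain
\begin{equation}\label{eq:classical}
\E\max_b\bra\xi V_b\ket\xi\ge\tr(\bar V\rho)+\frac14\sum_bp_b\mu_b .
\end{equation}

Next let $K_b=\sqrt{\rho_b}-\sqrt\rho$ and $\theta_b=\tr(\rho^{-1/2}K_b^2)=\|K_b\rho^{-1/4}\|_2^2$. We have
\begin{equation}\label{eq:expand}
\rho_b-\rho=\rho^{1/2}K_b+K_b\rho^{1/2}+K_b^2 .
\end{equation}
Multiply by $\rho^{-1/2}$, take the trace, and average over $b$. The left side averages to zero, so
\begin{equation}\label{eq:drop}
\sum_bp_b\theta_b=-2\sum_bp_b\tr K_b=2\delta .
\end{equation}
In particular $\delta\ge0$. By the Cauchy--Schwarz inequality and $\|U_b\rho^{1/2}\|_2\le1$,
\[
\|\rho^{1/4}U_b\rho^{1/2}\|_2^2=\tr\big[(\rho^{1/2}U_b\rho^{1/2})(U_b\rho^{1/2})\big]\le\mu_b .
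\]
A second use of Cauchy--Schwarz gives
\[
|\tr(U_b\rho^{1/2}K_b)|=\big|\tr\big[(\rho^{1/4}U_b\rho^{1/2})(K_b\rho^{-1/4})\big]\big|\le\sqrt{\mu_b\theta_b}.
\]
Also $\tr(U_bK_b^2)\le\tr K_b^2\le\theta_b$, because $\rho\le1$. Thus \eqref{eq:expand} yields
\[
\tr\big(U_b(\rho_b-\rho)\big)\le2\sqrt{\mu_b\theta_b}+\theta_b\le\tfrac14\mu_b+5\theta_b .
\]
Using $\sum_bp_bU_b=0$ and \eqref{eq:drop}, we conclude that
\begin{align*}
\sum_bp_b\tr(V_b\rho_b)&=\tr(\bar V\rho)+\sum_bp_b\tr\big(U_b(\rho_b-\rho)\big)\\
&\le\tr(\bar V\rho)+\frac14\sum_bp_b\mu_b+10\,\delta .
\end{align*}
The theorem now follows from \eqref{eq:classical}.
\end{proof}

\section{Iterative Bounds on the Total Advantage}\label{sec:iter}

\subsection{Estimates for chains}
The following is the general form of our upper bound. We write $u_+=\max\{u,0\}$.

\begin{theorem}\label{thm:chain}
For all steering tests and every chain with initial state $\rho_A$,
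\begin{equation}\label{eq:linear}
\sum_{i=1}^n(\omega_i-\nu_i)_+\le10\big(\tr\sqrt{\rho_A}-1\big).
\end{equation}
\end{theorem}

We also need the quadratic bound. It is the argument of \cite{BH}, and we include it only to have it in our setting.

\begin{prop}\label{prop:quad}
Under the same assumptions, $\sum_i(\omega_i-\nu_i)_+^2\le S(\rho_A)/2$.
\end{prop}

Recall \eqref{eq:nuval}, and that $\tr\sqrt{\rho_A}\le\sqrt d$ and $S(\rho_A)\le\log d$ when $|A|\le d$. The upper bounds in Theorems \ref{thm:total} and \ref{thm:profile} follow, using Cauchy--Schwarz for the middle term of $R(d,n)$. Giving all partners the same test and the same measurements, we also obtain a bound for a single partner.

\begin{cor}\label{cor:ext}
Let $\rho^{AB}$ be $n$-extendible with $|A|\le d$. For every steering test and all measurements on $B$, the score $\omega$ satisfies
\[
\omega-\nu\le\min\Big\{\frac{10(\sqrt d-1)}n,\ \sqrt{\frac{\log d}{2n}}\Big\}.
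\]
The same bound holds for the advantage in every game.
\end{cor}

\subsection{Proofs}

\begin{proof}[\bf Proof of Theorem \ref{thm:chain}]
Let $P_i=\E\tr\sqrt{\rho_i}$. Fix a history $h_{i-1}$ of positive probability, and let $\xi$ be the Gaussian vector of $\rho_{i-1}$. For each question $y_i=y$, the answer $b_i$ defines an ensemble with mean $\rho_{i-1}$. We apply Theorem \ref{thm:onestep} to this ensemble and the operators $V^i_{y,b}$.

The law of $\xi$ is the same for all $y$. Hence \eqref{eq:nu} gives
\[
\sum_y\pi_i(y)\,\E\max_b\bra\xi V^i_{y,b}\ket\xi\le\nu_i\,\E\|\xi\|^2=\nu_i .
\]
Since $y_i$ is independent of $h_{i-1}$, averaging over both gives
\[
\omega_i\le\nu_i+10(P_{i-1}-P_i),\qquad P_{i-1}-P_i\ge0 .
\]
The sum telescopes, with $P_0=\tr\sqrt{\rho_A}$ and $P_n\ge1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:quad}]
Independence of $y_i$ and $h_{i-1}$ gives $\E\tr(V^i_{y_i,b_i}\rho_{i-1})\le\nu_i$. Hence $\omega_i-\nu_i\le\frac12\E\|\rho_i-\rho_{i-1}\|_1$. By the inequalities of Jensen and Pinsker,
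\[
(\omega_i-\nu_i)_+^2\le\tfrac12\E D(\rho_i\|\rho_{i-1})=\tfrac12\big(\E S(\rho_{i-1})-\E S(\rho_i)\big).
\]
Summing over $i$ completes the proof.
\end{proof}

\section{Games with Large Total Advantage}\label{sec:games}

\subsection{States, games and estimates}
Let $d=2^r$ with $r\ge1$, and put $m=d-1$. We label a basis of $\mathbb C^d$ by $u\in\mathbb F_2^r$ and think of $\ket0$ as the vacuum. Define
\begin{equation}\label{eq:W}
\ket{\Psi_n}=\frac1{\sqrt2}\ket0^A\ket{0\cdots0}+\frac1{\sqrt{2mn}}\sum_{u\ne0}\sum_{i=1}^n\ket u^A\ket{u_i},
\end{equation}
where $\ket{u_i}$ has $u$ in system $B_i$ and the vacuum in the others. For $n=1$ this is the state used in \cite{Regev}, following \cite{JP}. Each $AB_i$ marginal equals $\varrho_{1/n}$, where for $0\le\eta\le1$
\begin{align*}
\varrho_\eta&=\ketbra{\phi_\eta}+\frac{1-\eta}{2m}\sum_{u\ne0}\ketbra u\otimes\ketbra0,\\
\ket{\phi_\eta}&=\frac1{\sqrt2}\ket{00}+\sqrt{\frac\eta{2m}}\sum_{u\ne0}\ket{uu}.
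\end{align*}
Each partner holds the excitation with probability of order $1/n$, but its coherence with the vacuum has order $1/\sqrt n$. The same effect underlies the concurrence of $W$ states \cite{CKW} and twin-field key distribution \cite{TF}. We need a game that detects this coherence and in which classical players gain very little.

For $x\in\{\pm1\}^m$, indexed by $u\ne0$, and $a\in\mathbb F_2^r$, let $x^a\in\{\pm1\}^m$ have entries $(-1)^{a\cdot u}x_u$. We use two variants of Regev's game \cite[Section 3]{Regev}. Both replace his linear payoff by a majority vote.
\begin{enumerate}
\item[i)] \emph{The game $H_j$, for odd $j$.} Alice receives $x_1,\dots,x_j$ and Bob receives $y_1,\dots,y_j$, all independent and uniform in $\{\pm1\}^m$. They answer $a_1,\dots,a_j$ and $b_1,\dots,b_j$ in $\mathbb F_2^r$. They win if $\sum_l\langle x_l^{a_l},y_l^{b_l}\rangle>0$.
\item[ii)] \emph{The game $H^t$, for $0\le t\le1$.} This is $H_1$, except that Bob may also pass. Alice's question contains an extra independent bit, equal to $1$ with probability $(1+t)/2$. If Bob passes, they win exactly when this bit is $1$.
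\end{enumerate}
There are no ties because $jm$ is odd. In both games the players' questions are independent.

\begin{theorem}\label{thm:pass}
Let $0<\eta\le1$ and $q=\lceil\log(d/\eta)\rceil+4$. Suppose that $44q\le\sqrt m$, and set $t=11q/\sqrt m$. Then there are measurements on $\varrho_\eta$ whose advantage in $H^t$ is at least
\[
\frac1{10}\min\Big\{\sqrt\eta,\ \frac{\eta\sqrt m}{33q}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:copies}
Let $j\le n/8$ be odd, and suppose that $\sqrt m\ge100\lceil\log d\rceil\sqrt n$. Then there are measurements on $\varrho_{1/n}^{\otimes j}$ whose advantage in $H_j$ is at least $\frac1{10}\sqrt{j/n}$.
\end{theorem}

\subsection{Proofs}
A classical player can bias the string $x^a$ only by choosing among $d$ options. The next lemma limits the effect of such a choice. It is a large-rectangle estimate of the kind studied for the gap Hamming problem \cite{CR}, and its proof uses the standard level-$k$ inequality \cite{OD}.

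\begin{lemma}\label{lem:rect}
Let $M$ be odd and let $q\ge1$ be an integer. Let $g,h\in\{\pm1\}^M$ be independent, with densities $f,f'\le e^q$ relative to the uniform measure. Then
\[
|\E\sgn\langle g,h\rangle|\le11q/\sqrt M .
\]
\end{lemma}

\begin{proof}
Put $\alpha=2eq/\sqrt M$. It suffices to prove the bound $2\alpha$, so we may assume $\alpha\le1/2$. Then $\sqrt M>10$ and $2q<M/2$.

The majority function $\sgn\sum_lg_l$ is symmetric, so its Fourier coefficient at $J$ is a number $c_{|J|}$. We have
\[
\E\sgn\langle g,h\rangle=\sum_Jc_{|J|}\hat f(J)\hat{f'}(J).
\]
Majority is odd, so $c_k=0$ for even $k$. Parseval's identity gives $|c_k|\le\binom Mk^{-1/2}$. The discrete derivative of majority in one coordinate is nonnegative, has mean $c_1$, and has $c_M$ among its Fourier coefficients. Hence $|c_M|\le c_1\le M^{-1/2}$.

For $1\le k\le2q$, apply \eqref{eq:hyper} with $\epsilon=k/(2q)$. Since $\E f=1$ and $0\le f\le e^q$, we have $\|f\|_{1+\epsilon}^2\le e^{2q\epsilon}=e^k$. Thus
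\[
\sum_{|J|=k}\hat f(J)^2\le(2eq/k)^k .
\]
Replacing $f$ by $f\chi_{[M]}$ gives the same bound at level $M-k$, and both bounds hold for $f'$. Only one of $k$ and $M-k$ is odd. By Cauchy--Schwarz and $\binom Mk\ge(M/k)^k$, all these levels contribute at most
\[
\sum_{k=1}^{2q}\Big(\frac kM\Big)^{k/2}\Big(\frac{2eq}k\Big)^k=\sum_{k=1}^{2q}\frac{\alpha^k}{k^{k/2}}\le\alpha+\frac12\sum_{k\ge2}\alpha^k\le\frac32\alpha
\]
in absolute value. The levels strictly between $2q$ and $M-2q$ contribute at most
\[
\binom M{2q}^{-1/2}\|f\|_2\|f'\|_2\le\Big(\frac{2eq}M\Big)^q\le\frac\alpha{\sqrt M}\le\frac\alpha{10}.
\]
Level $M$ contributes at most $M^{-1/2}\le\alpha/5$. The total is less than $2\alpha$.
\end{proof}

We next describe the measurements. Write $\ket g=\sum_{u\ne0}g_u\ket u$ for $g\in\{\pm1\}^m$. For each $x$, the vectors $d^{-1/2}(\ket0+\ket{x^a})$ form an orthonormal basis, namely the Hadamard basis with signs $x$. Alice measures in this basis. Bob fixes $0<s\le1$ and uses the POVM
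\[
F_y^b=\frac1d\big(s\ket0+\ket{y^b}\big)\big(s\bra0+\bra{y^b}\big),\qquad F_y^{\rm pass}=(1-s^2)\ketbra0 .
\]
On $\varrho_\eta$, the answers $a,b\in\mathbb F_2^r$ have probability $d^{-2}w_s(\langle x^a,y^b\rangle/\sqrt m)$, where
\begin{equation}\label{eq:w}
\begin{split}
w_s(z)&=\tfrac12(s+\sqrt\eta\,z)^2+\tfrac12(1-\eta)s^2\\
&=s^2(1-\eta/2)+s\sqrt\eta\,z+\tfrac12\eta z^2 .
\end{split}
\end{equation}
Each map $x\mapsto x^a$ is a bijection of the cube. So, after averaging over the questions, the pair $(g,h)=(x^a,y^b)$ has subprobability density $w_s(z)$ relative to the uniform measure, where $z=\langle g,h\rangle/\sqrt m$. The missing mass is the probability of passing.

\begin{proof}[\bf Proof of Theorem \ref{thm:pass}]
Fix a deterministic strategy. Alice's string $g$ has density at most $d\le e^q$, by a union bound over her $d$ answers. Suppose that Bob answers without passing with probability $\gamma$. If $\gamma>0$, then conditioned on this event his string $h$ is independent of $g$ and has density at most $d/\gamma$. The winning probability is
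\[
\frac{1+t}2+\frac\gamma2\big(\E\sgn\langle g,h\rangle-t\big).
\]
If $\gamma\ge de^{-q}$, the second term is at most zero by Lemma \ref{lem:rect}. Otherwise it is at most $de^{-q}/2\le\eta/100$. Hence
\[
\val(H^t)\le\frac{1+t}2+\frac\eta{100}.
\]

For the quantum strategy, take expectations over uniform $g,h$. By \eqref{eq:w} and Khintchine's inequality, its winning probability $\omega$ satisfies
\[
\omega-\frac{1+t}2=\frac12\E\big[w_s(z)(\sgn z-t)\big]\ge\frac12\Big(\frac{s\sqrt\eta}{\sqrt2}-ts^2-\frac{t\eta}2\Big).
\]
Choose $s=\min\{1,\sqrt\eta/(3t)\}$. Then $ts^2\le s\sqrt\eta/3$. Since $t\le1/4$, we also have $\eta\le s\sqrt\eta$. Therefore
\[
\omega-\val(H^t)\ge s\sqrt\eta\Big(\frac1{2\sqrt2}-\frac16-\frac1{16}-\frac1{100}\Big)\ge\frac{s\sqrt\eta}{10}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:copies}]
Let $g,h\in\{\pm1\}^{jm}$ be the concatenated strings of the two players. The winning probability is $(1+\E\sgn\langle g,h\rangle)/2$. Under a classical strategy, both strings have density at most $d^j$. Lemma \ref{lem:rect} with $q=j\lceil\log d\rceil$ gives
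\[
\E\sgn\langle g,h\rangle\le\frac{11\sqrt j\,\lceil\log d\rceil}{\sqrt m}\le0.11\sqrt{j/n}.
\]

The quantum players measure each copy as above, with $s=1$ and $\eta=1/n$. Then $(g,h)$ has density $W=\prod_{l=1}^jw_1(z_l)$, where $z_l$ is the normalized inner product in block $l$. In the rest of the proof, expectations refer to the uniform measure. Since $w_1(z)=1+\sqrt\eta\,z+\frac\eta2(z^2-1)$,
\[
\E w_1=1,\qquad\E[zw_1]=\sqrt\eta,\qquad\E w_1^2\le1+\eta+\eta^2/2\le e^\eta .
\]
Let $Z=j^{-1/2}\sum_lz_l$. The functions $1$ and $Z$ are orthonormal, with $\E W=1$ and $\E[WZ]=\sqrt{j\eta}$. Hence
\[
\|W-1-\sqrt{j\eta}\,Z\|_2^2\le e^{j\eta}-1-j\eta\le(j\eta)^2 .
\]
As $j\eta\le1/8$, it follows that
\[
\E[W\sgn Z]\ge\sqrt{j\eta}\,\E|Z|-j\eta\ge\sqrt{j\eta/8}.
\]
The advantage is at least $\frac12(8^{-1/2}-0.11)\sqrt{j/n}\ge\frac1{10}\sqrt{j/n}$.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds in Theorems \ref{thm:total} and \ref{thm:profile}]
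Now let $d\ge2$ be arbitrary. The quantity $n\Delta(d,n)$ is nondecreasing in $d$. It is also nondecreasing in $n$, because we can add games that are always won. The CHSH game gives
\begin{equation}\label{eq:chsh}
n\Delta(d,n)\ge(\sqrt2-1)/4>1/10 .
\end{equation}
We claim that
\begin{equation}\label{eq:low}
n\Delta(d,n)\ge c\min\{\sqrt n,\ \sqrt d/\log d\}.
\end{equation}
For bounded $d$ this follows from \eqref{eq:chsh}. For large $d$, let $d_0\in(d/2,d]$ be a power of two, and let $n_0=\min\{n,d_0\}$. Theorem \ref{thm:pass} applies in dimension $d_0$ with $\eta=1/n_0$, because $q\le2\log d_0+5$. Sharing $\Psi_{n_0}$ gives every one of $n_0$ partners the advantage in that theorem, so
\[
n\Delta(d,n)\ge n_0\Delta(d_0,n_0)\ge\frac1{10}\min\Big\{\sqrt{n_0},\ \frac{\sqrt{d_0-1}}{33q}\Big\}.
\]
This proves \eqref{eq:low}, and with it Theorem \ref{thm:total}.

Inequality \eqref{eq:low} gives $\Delta(d,n)\ge cR(d,n)/\log(2d)$. This proves Theorem \ref{thm:profile} when $d\le Cn^2$, for any fixed $C$. The case $n<8$ follows from \eqref{eq:chsh}. Choose $C$ so that for every $n$, some power of two $d_1\le Cn^2$ satisfies $\sqrt{d_1-1}\ge100\lceil\log d_1\rceil\sqrt n$. For $n\ge8$ and $d\ge Cn^2$, let $j$ be the largest odd integer not exceeding $\min\{n/8,\log d/\log d_1\}$. Then $j$ is at least a third of this minimum, and $d_1^j\le d$. Sharing $\Psi_n^{\otimes j}$, with $\Psi_n$ built in dimension $d_1$, and using Theorem \ref{thm:copies}, we find
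\begin{equation}\label{eq:high}
\Delta(d,n)\ge\frac1{10}\sqrt{\frac jn}\ge c\min\Big\{1,\sqrt{\frac{\log d}{n\log n}}\Big\}\ge\frac{c\,R(d,n)}{\sqrt{\log n}}.
\end{equation}
This covers the remaining case.
\end{proof}

\section{Bell Tests through Erasure Channels}\label{sec:erasure}

The heralded averaging argument of \cite{GJL} rests on the fact that one input contains many disjoint sets of possible survivors. We give each of these sets to a different partner.

\begin{proof}[\bf Proof of Theorem \ref{thm:loss}]
Let $L=\lfloor1/\lambda\rfloor\ge1/(2\lambda)$. Assign the $N$ positions independently, each going to any given one of $L$ partners with probability $\lambda$, and to nobody with probability $1-L\lambda$. Each partner receives the outputs of $\Phi$ at his positions, the fixed state elsewhere, and the list of his positions. His joint state with Alice is exactly the output of $\mathrm{id}\otimes Z_\lambda(\Phi)^{\otimes N}$. That state is therefore $L$-extendible, and Corollary \ref{cor:ext} gives the upper bound.

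For the lower bound, let $d_0\in(d/2,d]$ be a power of two. Take $\Phi$ to be the identity on $\mathbb C^{d_0}$, and send the $N$ partner systems of $\Psi_N$ from \eqref{eq:W}. If a nonempty set $I$ of positions survives, Bob applies a channel that acts isometrically by
\[
\ket{0\cdots0}\mapsto\ket0,\qquad|I|^{-1/2}\sum_{i\in I}\ket{u_i}\mapsto\ket u\quad(u\ne0)
\]
on the span of these vectors. If $I$ is empty, he prepares $\ket0$. Tracing out the lost positions in \eqref{eq:W} shows that the resulting state is $\varrho_{|I|/N}$. By the law of large numbers, its average over $I$ converges to $\varrho_\lambda$ as $N\to\infty$.

We apply Theorem \ref{thm:pass} in dimension $d_0$ with $\eta=\lambda$. Here $q\le\log(d/\lambda)+5\le9\log(d/\lambda)$ and $\sqrt{d_0-1}\ge\sqrt d/2$. So the assumption $\log(d/\lambda)\le\sqrt d/800$ implies $44q\le\sqrt{d_0-1}$, and the lower bound follows.
\end{proof}

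The same bounds hold, with $\lambda=k/N$, for the heralded channels of \cite{GJL} in which exactly $k$ of the $N$ positions succeed. For the upper bound one chooses $L$ disjoint $k$-sets uniformly at random. For the lower bound the constituent channels are again identities, and no limit is needed.

\section{Other Applications}\label{sec:other}

\subsection{Hidden state models for extendible states}
A \emph{local hidden state model} is a family $\tau_{b|y}=\sum_\kappa p(b|y,\kappa)\tau_\kappa$, where $p$ is a conditional distribution, $\tau_\kappa\ge0$ and $\sum_\kappa\tr\tau_\kappa=1$. Duality turns Corollary \ref{cor:ext} into an approximation theorem.

\begin{prop}
Let $\rho^{AB}$ be $n$-extendible with $|A|\le d$. For finitely many POVMs $\{F_y^b\}_b$ on $B$, each with finitely many outcomes, put $\sigma_{b|y}=\tr_B[(1\otimes F_y^b)\rho]$. Then some local hidden state model satisfies
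\[
\max_y\sum_b\|\sigma_{b|y}-\tau_{b|y}\|_1\le\frac{20(\sqrt d-1)}n .
\]
\end{prop}

\begin{proof}
The models form a compact convex set. So do the families $Q_{y,b}$ with $0\le Q_{y,b}\le\pi(y)1$ for some distribution $\pi$. Consider the pairing $\sum_{y,b}\tr[Q_{y,b}(\sigma_{b|y}-\tau_{b|y})]$. Writing $Q_{y,b}=\pi(y)V_{y,b}$, its minimum over $\tau$ is $\omega-\nu$ for the test $(\pi,V)$. Its maximum over $Q$ is $\frac12\max_y\sum_b\|\sigma_{b|y}-\tau_{b|y}\|_1$, since both families have total trace one for each $y$. The minimax theorem and Corollary \ref{cor:ext} finish the proof.
\end{proof}

The response functions of the model need not come from applying $F_y^b$ to a state of $B$. Thus we do not claim that $\rho$ is this close to a separable state. In the other direction, separable states have no advantage in any game. The states behind \eqref{eq:high} therefore show that, for $n\ge8$ and $d\ge Cn^2$, the de Finetti error $\min\{1,\sqrt{(\log d)/n}\}$ under local measurements \cite{BCY,BH} is optimal up to a factor $O(\sqrt{\log n})$.

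\subsection{Sequential observers}
Suppose that the partners measure one system in turn, each passing it on to the next. Arbitrarily many of them can then violate a Bell inequality with Alice \cite{Silva,BC}; see \cite{SDR} for recent progress. Their instruments define a chain, even if each partner also passes on his question and answer. So if their questions are independent, Theorem \ref{thm:chain} bounds the sum of their positive advantages by $10(\sqrt d-1)$, for all games. For sequential steering, this order is exact.

\begin{prop}\label{prop:seq}
For $d=2^r\ge16$ there are steering tests and sequential measurements with $|A|=d$ and $\sum_i(\omega_i-\nu_i)\ge\sqrt d/25$.
\end{prop}

\begin{proof}
Start from a maximally entangled state, and let $n=d/16$ and $\epsilon=n^{-1/2}$. Each question is a uniformly random Pauli string $P\ne1$, the answers are $b=\pm1$, and $V_{P,b}=(1+bP^T)/2$. Every unit vector satisfies $\sum_{P\ne1}\bra\phi P^T\ket\phi^2=d-1$. By Cauchy--Schwarz, $\nu_i\le\frac12+\frac1{2\sqrt d}$.

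Each partner measures with Kraus operators $\sqrt{(1+b\epsilon P)/2}$. Averaged over $b$, this multiplies each Pauli operator by $1$ or $\sqrt{1-\epsilon^2}$. Initially every $P^T\otimes P$ has expectation one, so
\[
\omega_i\ge\frac12+\frac\epsilon2(1-\epsilon^2)^{(i-1)/2}\ge\frac12+\frac{0.3}{\sqrt n}.
\]
The sum of the differences is at least $0.3\sqrt n-n/(2\sqrt d)\ge\sqrt d/25$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

Bell advantage obeys a linear monogamy relation that depends only on the shared system. For $r$ qubits the budget is $2^{r/2}$ up to a factor $O(r)$, although the budget for squashed entanglement is only $r$ ebits. The difference arises because a winning probability can respond to an amplitude. Spreading one excitation over $n$ partners gives each an advantage of order $n^{-1/2}$. This stops when $n$ approaches $d$, since classical players can imitate amplitudes of order $d^{-1/2}$ with a shared random vector.

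We have not closed the factor $\log d$ in Theorem \ref{thm:total}. Proposition \ref{prop:seq} shows that the bound $10(\sqrt d-1)$ for general chains can be improved only by a constant. A smaller upper bound on $T(d)$ would therefore have to use that the partners hold separate systems, or that a classical Alice need not imitate a quantum state. We also do not know the order of $\beta_d(\lambda)$ when $d$ is fixed and $\lambda\to0$, where the lower bound of Theorem \ref{thm:loss} does not apply.

\end{document}
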